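# Secure Group Testing with a Secret Number of Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Secure Group Testing (SGT), an eavesdropper sees each test outcome with probability $0<\delta<1$ and should learn nothing about the defective items. The known secrecy capacity, $1-\delta$, assumes that the number of defectives is public. We remove this assumption: at most $K$ of $N$ items are defective, and the eavesdropper should not learn how many, or whether there are any. Tests are noiseless, the mixer holds a sample known to be positive, and testing proceeds in $r$ rounds of fixed sizes separated by public feedback.

Let $H=\log\binom NK$ and $K\le N^\theta$, with $\theta<1$. We prove that the non-adaptive strong secrecy capacity is zero, even with a shared key. For $\theta\le\ln2/(1+\ln2)$, a single public feedback message restores it to $1-\delta$, without a key. For $K=N^{o(1)}$ and fixed $r$, we find the number of tests required for total variation leakage $H^{-\alpha}$, including the leading constant, for every fixed $\alpha>0$ other than $r-1$. It is $H/(1-\delta)$ if $\alpha<r-1$, and $r\big(rH^{1+\alpha}/((1+\alpha-r)\log H)\big)^{1/r}$ if $\alpha>r-1$.

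## I. Introduction

Group Testing (GT) began with Dorfman's proposal to screen blood samples in pools [1]. A pool is positive when it contains a defective item. If defectives are rare, a small number of pools identifies all of them.

The outcomes are sensitive, and a test tube cannot be encrypted like a message. Cohen, Cohen and Gurewitz [2] therefore introduced SGT, where a mixer randomizes the pools so that a lab seeing a fraction $\delta$ of the outcomes stays ignorant. For a known, constant number of defectives, they showed that secrecy multiplies the number of tests by $1/(1-\delta)$. A private feedback link reduces this factor [3].

Both works treat the number of defectives as public. Yet this number is often the secret. A hospital or a military unit may not want a lab to know that it has an outbreak. The number also matters for individuals: together with the status of everyone else, it determines the status of the remaining person.

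Hiding it is difficult because tests are monotone. Adding a defective can only turn negative outcomes into positive ones, so an eavesdropper can simply count positives. The mixer could offset the count if she knew it, but the tests she would use to learn it leak in the same way.

Related work covers other forms of this problem. Gonen, Langberg and Sprintson [4] inject noise into pools to obtain differential privacy between neighboring defective sets. Tezcan and Vaudenay [5] show that hiding the length of a plaintext by padding leaves an advantage inversely proportional to the padding. Our one-round results are a GT counterpart of theirs.

### Main Contribution

We characterize the trade-off between tests, rounds and leakage when the number of defectives is secret. The schemes use public feedback and deliberate contamination of pools, two directions proposed in [2] and left open there.

Let $H=\log\binom NK$, with $K\le N^\theta$ and $\theta<1$. With $O(H)$ tests, every reliable non-adaptive scheme leaks a constant amount. With $2\le r\le H^{o(1)}$ rounds, the best leakage is $H^{-(1\pm o(1))(r-1)}$. For $\theta\le\ln2/(1+\ln2)$, we attain it at rates arbitrarily close to $1-\delta$. Thus every further round helps, whereas without secrecy two rounds already reach the counting bound [6]. For $K=N^{o(1)}$, fixed $r$ and polynomially more tests, our bounds on the leakage match including the constant.

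A single sample illustrates why feedback helps. Choose $c$ uniformly from $\{0,\dots,2^T-2\}$ and write it with $T$ bits. Reproduce the bits before its last zero using tubes with known outcomes. At that zero, test the sample. Fill the remaining positions with the complement of the result. The outcomes spell $c$ if the sample is negative and $c+1$ if it is positive, so the leakage is $1/(2^T-1)$.

We extend this idea to a short list of *pilot* tests. We then use the pilots to make the number of positives in the main design independent of the defective set, up to a small error.

Section II gives the model and Section III the results. Section IV constructs the capacity-achieving scheme. Section V proves the converse. Section VI treats smaller leakage, and Section VII concludes.

## II. Problem Formulation

There are $N$ items. The defective set $w$ is any member of $\mathcal W=\{w\subseteq[N]:|w|\le K\}$, and only the bound $K$ is public. Throughout, $N\to\infty$ and $1\le K\le N^\theta$, with $\theta<1$ and $\delta\in(0,1)$ fixed. Logarithms are in base 2. We write $H=\log\binom NK$, so that
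$$H\sim K\log(N/K),\qquad K\log N=O(H),\qquad |\mathcal W|\le 2^{H+1}.$$
The weight $|x|$ of a binary vector is its number of ones. For a signed measure, $\|\cdot\|$ is half the $\ell_1$ norm, so $\|P-Q\|$ is the total variation distance.

The mixer, Alice, does not know $w$. She has a sample known to be positive, with which she may *contaminate* any pool. A pool is positive exactly when it meets $w$ or is contaminated. A pool with no items is a *control*. Alice chooses its outcome by contaminating it or not.

An $r$-round scheme has fixed round sizes $T_1,\dots,T_r\ge1$, with sum $T$. The legitimate receiver, Bob, sees all outcomes. Between rounds he publishes a message, on which Alice's later pools may depend. At the end he outputs $\hat W$. Alice and Bob have independent private randomness and share no key.

Eve knows the scheme. Her view $Z$ consists of all public messages and of each outcome independently with probability $\delta$. Let $P_w$ be its law when the defective set is $w$.

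**Definition 1.** The *error probability* and the *leakage* of a scheme are
$$P_e=\max_{w\in\mathcal W}\Pr(\hat W\ne w),\qquad \varepsilon=\max_{w,w'\in\mathcal W}\|P_w-P_{w'}\|.$$
A sequence of schemes is *reliable* if $P_e\to0$. It is *strongly secure* if $I(W;Z)\to0$ uniformly over all priors on $\mathcal W$.

The leakage is the distinguishing advantage used in semantic security [8]. Strong security implies $\varepsilon\to0$, by Pinsker's inequality for two-point priors.

*Remark 1.* Weak secrecy, $I(W;Z)=o(T)$, does not address our question, since $|w|$ carries only $\log(K+1)=o(H)$ bits.

*Remark 2.* We also use the *keyed model*. There Alice and Bob share unlimited secret randomness, the feedback is private, and $\delta=1$ is allowed. It describes a clinic that mixes and decodes by itself and outsources only the assay.

## III. Main Results

Define
$$\theta_0=\frac{\ln2}{1+\ln2}\approx0.409,\qquad \Phi_r(T)=\frac{H}{\log(T/H)}\Big(\frac rT\Big)^r.$$

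### A. Direct (Sufficiency)

**Theorem 1.** *Let $2\le r\le H^{o(1)}$. There are reliable, strongly secure $r$-round schemes with $T=O(H)$ and*
$$\varepsilon\le H^{-(1-o(1))(r-1)}.$$
*If $\theta\le\theta_0$, then for every fixed $\eta>0$ one can take $T\le(1+\eta)H/(1-\delta)$.*

More tests give smaller leakage.

**Theorem 2.** *Fix $r\ge1$ and $c>0$, and let $H^{1+c}\le T\le H^{1/c}$. There are reliable $r$-round schemes with $T$ tests and $\varepsilon=O(\Phi_r(T))$. If $K=N^{o(1)}$, one can take*
$$\varepsilon\le(1+o(1))\,\Phi_r(T).$$

The proofs also give both leakage bounds in the keyed model with $\delta=1$, where the lab sees every outcome. There $(1+\eta)H$ replaces $(1+\eta)H/(1-\delta)$.

### B. Converse (Necessity)

**Theorem 3.** *Every reliable sequence of $r$-round schemes satisfies the following.*

*(a) If $r$ is fixed and $T/H\to\infty$, then $\varepsilon\ge(1-o(1))\,\Phi_r(T)$.*

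*(b) If $T\le CH$, then $\varepsilon\ge cH\,(cr/H)^r$ for large $N$, where $c>0$ depends only on the constants $C$ and $\delta$.*

*(c) If $\varepsilon$ is bounded away from 1, then $T\ge(1-o(1))H/(1-\delta)$.*

*Parts (a) and (b) also hold in the keyed model.*

Part (b) shows that the exponent $r-1$ in Theorem 1 is optimal. The attack behind (a) and (b) only reads one of Eve's observed outcomes, chosen at random. Computational assumptions therefore cannot circumvent these bounds.

### C. Secrecy Capacity and the Number of Tests

Let $C_s(r)$ be the supremum of $\liminf H/T$ over reliable, strongly secure $r$-round schemes. Theorems 1 and 3(b,c) give the capacity.

**Corollary 1.** *$C_s(1)=0$. If $\theta\le\theta_0$, then $C_s(r)=1-\delta$ for every fixed $r\ge2$.*

Appending negative controls changes neither $P_e$ nor $\varepsilon$. Hence the theorems, and solving $\Phi_r(T)=H^{-\alpha}$, give the following.

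**Corollary 2.** *Let $K=N^{o(1)}$, and fix $r\ge1$ and $\alpha>0$ with $\alpha\ne r-1$. The number of tests necessary and sufficient for reliability and $\varepsilon\le H^{-\alpha}$ is*
$$T\sim\begin{cases}\dfrac{H}{1-\delta},&\alpha<r-1,\\[3mm] r\left(\dfrac{r\,H^{1+\alpha}}{(1+\alpha-r)\log H}\right)^{1/r},&\alpha>r-1.\end{cases}$$
*For $K\le N^\theta$, the formula holds up to constant factors, and its first line remains exact if $\theta\le\theta_0$.*

For $r=1$ the formula reads $H/(\varepsilon\log(1/\varepsilon))$ with $\varepsilon=H^{-\alpha}$, however small the constant $\delta$ is.

## IV. Code Construction and a Proof for Theorem 1

If the tests of a round are shuffled by a secret uniform permutation, their outcomes reveal only the *weight of the round*, that is, its number of positives. Our task is to make these weights nearly independent of $w$. We first give three tools.

The first tool, *masked testing*, tests a list of $m$ pools during $r-1$ rounds of $B$ tests each. Let $o_1,\dots,o_m$ be the outcomes of these pools. Extend the list to indices $i\le0$ by negative controls, with $o_i=0$.

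Alice draws $\ell_1,\dots,\ell_{r-1}$ independently and uniformly from $\{0,\dots,B\}$. She sets $m_{r-1}=m$ and $m_{j-1}=m_j-\ell_j$. Round $j$ consists of

- the $\ell_j$ pools with indices $m_{j-1}+1,\dots,m_j$, and
- $B-\ell_j$ controls, each with outcome $1-o_{m_{j-1}}$.

If $m_0>0$, the pools $1,\dots,m_0$ are *skipped*. In the *real run*, the outcome of a skipped pool is replaced by 0 wherever it is used. Feedback then supplies every other value before Alice needs it. In the *ideal run*, used only for analysis, she is also given the true skipped outcomes.

**Lemma 1.** *For every list and all outcomes, the weights of the $r-1$ rounds in the ideal run are independent and uniform on $\{0,\dots,B\}$. Some pool is skipped with probability at most $(m/(B+1))^{r-1}$, with equality if $m=1$.*

*Proof.* Fix $m_j$ and consider the $B+1$ values
$$o_{m_j},\ o_{m_j-1},\ \dots,\ o_{m_j-B}.$$
Suppose $p$ of them are ones. Round $j$ contains the first $\ell_j$ values and is filled with the complement of the next one.

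If that next value is the $i$-th one in the sequence, the weight is $i-1$. If it is the $i$-th zero, the round has $i-1$ negatives, so the weight is $B-i+1$. The first case yields each of $0,\dots,p-1$ once, and the second yields each of $p,\dots,B$ once.

Thus, given $\ell_{j+1},\dots,\ell_{r-1}$, the weight of round $j$ is a bijective function of $\ell_j$. By backward induction, the vector of weights is a bijective function of $(\ell_1,\dots,\ell_{r-1})$, and so it is uniform.

A skip occurs exactly when $\sum_j\ell_j<m$. This implies that every $\ell_j<m$, and for $m=1$ the two conditions are equivalent. ∎

The second tool cancels the weight of an unknown vector exactly in distribution, while reading very few of its entries. It is in the spirit of Bernoulli factories [9], [10]. For an integer $L\ge1$ and a real $a>0$, put
$$f(s)=\frac{\sinh(aL)}{2L\,(\cosh(as)+\cosh(aL))},\qquad \nabla f(s)=f(s+1)-f(s).$$

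**Lemma 2.** *The function $f$ is a symmetric unimodal probability law on $\mathbb Z$. It satisfies $f(0)\le1/(2L)$ and $\sum_{|s|>L+t}f(s)\le2e^{-at}$ for integers $t\ge0$.*

*Let $n\ge1$ and $\beta:=2an\le1/7$. Then $\sum_s|\nabla^2f(s)|\le48a^2$. Moreover, there is a procedure that draws $J\in\{0,\dots,n\}$, reads $J$ distinct uniformly random entries of a vector $x\in\{0,1\}^n$, and outputs an integer $S$, such that:*

1. *For every $x$, the sum $S+|x|$ has law $f$.*
2. *$\Pr(J=j)\le3\beta^j$ for $j\ge1$, and $\Pr(J=1)=nf(0)$.*
3. *Given $J=1$, the law of $S$ is $(\nabla f)^+/f(0)$ if the entry read is 1, and $(\nabla f)^-/f(0)$ if it is 0.*
4. *Even if the entries are misread, $\Pr(S=s)\le2f(s)$ for all $s$.*

The proof is in the Appendix. The third tool is the coset coding of Ozarow and Wyner [11], carried by controls.

**Lemma 3.** *Using $(1+o(1))\kappa/(1-\delta)$ controls in the first round, Alice can give Bob a $\kappa$-bit key. Except for erasure patterns of total probability $e^{-\Omega(\kappa^{1/3})}$, the key is uniform and independent of Eve's observation of these controls.*

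*Proof.* Alice writes a uniform vector $u$ on $\lceil(\kappa+2\kappa^{2/3})/(1-\delta)\rceil$ controls. The key is $\mathbf Gu$, for a public binary matrix $\mathbf G$ with $\kappa$ rows. It is uniform given Eve's observation whenever the columns at the erased positions have rank $\kappa$.

By Hoeffding's inequality, at least $\kappa+\kappa^{2/3}$ positions are erased, except with probability $e^{-\Omega(\kappa^{1/3})}$. For a random $\mathbf G$, the rank condition then fails with probability at most $2^{-\kappa^{2/3}}$. Fix $\mathbf G$ by averaging. ∎

We build the scheme in the keyed model, and remove the key in Section IV-C. All random choices below are part of a shared *seed*. If $\theta\le\theta_0$, let $\gamma>0$ be a small constant. Otherwise let $\gamma=1/2$.

**1) Codebook Generation.** We use the following result [7, Corollary 2.1], which builds on [6]. For $K\le N'/2$, a uniformly random $K$-subset of $N'$ items can be recovered with probability $1-o(1)$ from
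$$(1+o(1))\max\Big\{K\log\frac{N'}K,\ \frac{K\log K}{\ln2}\Big\}$$
non-adaptive tests.

Fix such a testing matrix with $N'=N+K$ rows and $n\ge H$ columns. Then $n=O(H)$, and $n\sim H$ if $\theta\le\theta_0$. Assign the rows by a uniformly random bijection to the $N$ items and to $K$ fictitious items. The columns define $n$ *main pools* of real items.

Let $y(w)$ be the OR of the rows of $w$, which is the outcome vector of the main pools. For $0\le k\le K$, let $v_k$ be the OR of the rows of the first $k$ fictitious items.

**2) Testing.** Set
$$\lambda=\lceil2r\ln H\rceil,\quad G=\Big\lceil\frac{1800\lambda^3}{\gamma^2}\Big\rceil,\quad b=\Big\lceil\frac nG\Big\rceil,\quad B=\Big\lceil\frac{\gamma n}r\Big\rceil,\quad R=\lceil4\gamma n\rceil+1.$$
Note that $\lambda$ and $G$ are $H^{o(1)}$. Split $[n]$ into $G$ nonempty blocks of size at most $b$. The pilots are copies of main pools, and form two independent groups:

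- The first group has $\lceil\lambda/\gamma^2\rceil$ indices, drawn uniformly from $[n]$ with replacement.
- The second has the indices read by independent copies of the procedure of Lemma 2, one per block, with $L=b$ and $a=1/(14b)$.

Let $\bar m=\lceil\lambda/\gamma^2\rceil+G\lambda=H^{o(1)}$. If there are more than $\bar m$ pilots, Alice gives up and uses negative controls throughout. Otherwise she applies masked testing to the pilots in rounds $1,\dots,r-1$. After each of these rounds Bob returns the pilot outcomes, padded to $\bar m$ bits.

Alice then prepares the last round in two steps.

*Balancing.* Let $\hat u_k$ be the average of $y(w)\vee v_k$ over the first group of indices. She takes the least $k$ with $|\hat u_k-\frac12|\le2\gamma$ and contaminates the main pools in the support of $v_k$. Their outcome vector is $x=y(w)\vee v_k$. If there is no such $k$, she replaces the main pools by controls forming a fixed vector $x$ of weight $\lfloor n/2\rfloor$.

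*Compensating.* In both cases each entry of $x$ is a known function of the same entry of $y(w)$. So the second group of pilots lets her complete the procedure of Lemma 2 on each block of $x$, obtaining $S_1,\dots,S_G$. She adds $2R$ controls, of which
$$R+\lfloor n/2\rfloor+\sum_gS_g\tag{1}$$
are positive. This number is clipped to $[0,2R]$ if necessary.

Each round is shuffled by an independent uniform permutation. For large $N$, the number of tests is
$$T'=n+2R+(r-1)B\le(1+10\gamma)n.$$

**3) Decoding at the Legitimate Receiver.** Bob undoes the shuffles and computes $k$ and $x$. He outputs a smallest set $w'\subseteq[N]$ with $y(w')\vee v_k=x$. If Alice gave up or found no $k$, his output is arbitrary.

### A. Reliability

Fix $w$. Let $\mathcal E$ be the event that there are at most $\bar m$ pilots, that none is skipped, and that every $\hat u_k$ is within $\gamma$ of $|y(w)\vee v_k|/n$. By Lemma 2, a block has more than $\lambda$ pilots with probability at most $e^{-\lambda}$. Lemma 1 and Hoeffding's inequality therefore give
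$$\Pr(\mathcal E^c)\le Ge^{-\lambda}+(\bar m/B)^{r-1}+2(K+1)e^{-2\lambda}.\tag{2}$$

Call a set of $K$ rows *good* if its OR has weight within $\gamma n$ of $n/2$, and no other set of at most $K$ rows has the same OR.

**Claim 1.** *A uniformly random set of $K$ rows is good with probability $1-o(1)$.*

*Proof.* The probability of sharing the OR with another $K$-set is at most twice the error probability of the matrix, which is $o(1)$. The remaining $K$-sets have distinct ORs, so it suffices to count the unsuitable vectors.

At most $\sum_{i<K}\binom{N'}i=o\big(\binom{N'}K\big)$ vectors are ORs of fewer than $K$ rows. If $\gamma=1/2$, the weight condition always holds. Otherwise $n\sim H$, and at most $2^{n+1}e^{-2\gamma^2n}=o(2^H)$ vectors violate it. ∎

Let $k^*=K-|w|$. The rows of $w$ and of the first $k^*$ fictitious items form a uniformly random $K$-set $U$. Suppose $U$ is good and $\mathcal E$ holds. Then $k^*$ meets the balancing condition, so Alice selects some $k\le k^*$.

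Bob's output satisfies $|w'|\le|w|$ and
$$y(w')\vee v_{k^*}=x\vee v_{k^*}=y(w)\vee v_{k^*}.$$
Since $U$ is good, $w'=w$. By (2) and Claim 1, $P_e\to0$.

### B. Information Leakage at the Eavesdropper

Consider the ideal run, without giving up or clipping. Given the row assignment and the first group of pilots, $x$ is fixed. Let $F_g$ be $S_g$ plus the weight of block $g$ of $x$. By Lemma 2, the $F_g$ are independent with law $f$. The last round has weight
$$R+\lfloor n/2\rfloor+\sum_gF_g.$$
By Lemma 1, the earlier weights are uniform and independent of the pilots and of the $S_g$. Hence the $r$ weights have a joint law $Q$ that does not depend on $w$.

The real run agrees with this run if $\mathcal E$ holds and (1) is not clipped. On $\mathcal E$ we have $\big||x|-n/2\big|\le3\gamma n$. Since $\sum_gS_g=\sum_gF_g-|x|$, clipping then requires $|\sum_gF_g|>\gamma n$.

Each $|F_g|$ exceeds $15b\lambda$ with probability at most $2e^{-\lambda}$. Conditioned on none doing so, the $F_g$ remain independent and symmetric. Hoeffding's inequality and $b\le2n/G$ give
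$$\Pr\Big(\Big|\sum_gF_g\Big|>\gamma n\Big)\le2Ge^{-\lambda}+2\exp\Big(-\frac{\gamma^2G}{1800\lambda^2}\Big)\le(2G+2)e^{-\lambda}.$$

Combine this with (2), using $K+G=O(H)$ and $e^{-\lambda}\le H^{-2r}$. For every $w$, the real vector of weights has a law within
$$\xi=(\bar m/B)^{r-1}+O(H^{1-2r})\le H^{-(1-o(1))(r-1)}\tag{3}$$
of $Q$. The shuffled outcomes are obtained from the weights by a channel that does not depend on $w$. Thus the keyed scheme has leakage at most $2\xi$, even when $\delta=1$.

### C. Removing the Shared Key

We shorten the seed by a soft covering argument, as in [12]. Let $\kappa=\lceil(\delta+2\gamma)T'\rceil$, and draw a table of $2^\kappa$ independent seeds.

Fix $w$ and a set $E$ of at most $(\delta+\gamma)T'$ positions. Compare the law of the outcomes in $E$ under a uniform entry of the table with their law under a fresh seed. By Cauchy–Schwarz, the expected distance is at most
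$$2^{(|E|-\kappa)/2}\le2^{-\gamma T'/2}.$$
One entry affects the distance by at most $2^{-\kappa}$. By McDiarmid's inequality, the distance exceeds $2\cdot2^{-\gamma T'/2}$ with probability at most $\exp(-2^{\gamma T'})$. The same bound applies to the event that the error probability for $w$ increases by more than $2^{-\gamma T'/2}$.

There are $2^{O(T')}$ pairs $(w,E)$. So some table avoids all these events, and we publish it.

Alice now uses Lemma 3 to create $\kappa+r\bar m$ key bits, on separate controls that are not shuffled. The first $\kappa$ bits select the seed. The others are one-time pads for Bob's messages, which can then be public. Alice knows the key from the start, and Bob knows it before his first message. The total number of tests is
$$T=T'+(1+o(1))\frac{\kappa+r\bar m}{1-\delta}\le(1+o(1))\frac{(1+2\gamma)(1+10\gamma)}{1-\delta}\,n,$$
which gives both bounds on $T$ in Theorem 1.

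Eve sees more than $(\delta+\gamma)T'$ of the shuffled outcomes with probability $e^{-\Omega(H)}$. Hence, for every $w$, her view is within $\zeta=e^{-\Omega(H^{1/3})}$ of the output of one fixed channel applied to the weights of the keyed scheme. It follows that $\varepsilon\le2\xi+2\zeta$. By (3), this is the stated bound.

Finally, the vector of weights takes at most $(T+1)^r$ values. Let $h$ denote the binary entropy function. Under any prior, continuity of entropy bounds the mutual information between $W$ and the weights by $O(\xi r\log T+h(2\xi))$. Data processing and continuity of conditional entropy [13] then give
$$I(W;Z)=O\big(\xi r\log T+h(2\xi)+\zeta H+h(\zeta)\big)\to0.$$
This proves Theorem 1. ∎

## V. Converse (Necessity)

Parts (a) and (b) of Theorem 3 follow from a finite-length bound.

**Lemma 4.** *Let $0\le k<K$ and $D\ge1$ be integers. Put $M=\binom{N-k}{K-k}$ and $V=\sum_{i<D}\binom Ti$. Every $r$-round scheme, keyed or not, satisfies*
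$$\varepsilon\ge D\Big(1-P_e-\frac VM\Big)\Big(\frac r{T+D+2r/\delta}\Big)^r.$$

*Proof.* Fix a set $w_0$ of size $k$, and let $W$ be a uniformly random superset of size $K$. Run the scheme on $w_0$ and on $W$, with the same randomness for Alice and Bob.

Let $q_j$ be the probability that the outcomes differ somewhere in the first $j$ rounds, with $q_0=0$. Let $d_j$ be the weight of round $j$ under $W$ minus its weight under $w_0$.

Suppose Eve outputs a uniformly chosen observed outcome of round $j$, or 0 if there is none. Her advantage is
$$\big(1-(1-\delta)^{T_j}\big)\,\frac{\mathbb E d_j}{T_j}\le\varepsilon.$$
Since $(1-\delta)^{T_j}\le1/(1+\delta T_j)$, we obtain
$$\mathbb Ed_j\le\varepsilon t_j,\qquad t_j:=T_j+1/\delta.\tag{4}$$

If the runs agree before round $j$, they use the same pools in round $j$. By monotonicity, $d_j$ is then the number of outcomes of that round in which they differ. In all cases $d_j\ge-T_j$. Therefore
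$$\mathbb Ed_j\ge(q_j-q_{j-1})-T_jq_{j-1}.$$
With (4), this gives $q_j\le t_j(q_{j-1}+\varepsilon)$. By induction,
$$q_{r-1}+\varepsilon\le\varepsilon\prod_{j<r}(t_j+1).\tag{5}$$

Now fix the randomness of Alice and Bob. If the runs agree before round $r$ and $d_r<D$, the full outcome vector under $W$ is one of at most $V$ vectors. Bob decodes at most $V$ such sets $W$ correctly. So this event has probability at most $P_e+V/M$, and
$$\mathbb Ed_r\ge D\,(1-q_{r-1}-P_e-V/M)-T_rq_{r-1}.$$
Using (4) and (5),
$$D(1-P_e-V/M)\le(t_r+D)(q_{r-1}+\varepsilon)\le\varepsilon\,(t_r+D)\prod_{j<r}(t_j+1).$$
The $r$ factors multiplying $\varepsilon$ sum to at most $T+D+2r/\delta$. The AM–GM inequality completes the proof. ∎

*Proof of Theorem 3.* For (a) and (b), take $k=0$, so that $M=2^H$. If $D=\lceil z\rceil$ with $0<z\le T$, then $V\le(eT/z)^z$.

(a) Fix $\gamma\in(0,1)$ and take $z=(1-\gamma)H/\log(T/H)$. Then $\log V\le(1-\gamma+o(1))H$ and $D=o(T)$. Lemma 4 gives $\varepsilon\ge(1-\gamma-o(1))\Phi_r(T)$, and $\gamma$ is arbitrary.

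(b) Reliability implies $T\ge H-1$ by counting. Take $z=c'H$, with $c'<1/2$ small enough that $c'\log(eC/c')\le1/2$. Then $V/M\to0$. Since $r\le T$, we have $T+D+2r/\delta=O(H)$, and Lemma 4 gives the bound.

(c) This is the converse of [2], adapted to public feedback. Suppose that $T\le(1-\gamma)H/(1-\delta)$ along a subsequence, for a fixed $\gamma\in(0,1)$. By appending controls we may assume $T\to\infty$. Let $W$ be a uniform $K$-set, $Y$ the outcomes and $F$ the public messages.

The event $(Y,F)=(y,\phi)$ is the intersection of an event on Bob's randomness and an event on $W$ and Alice's randomness. Hence $W$ is independent of Bob's randomness given $(Y,F)$. So some function $g(Y,F)$ equals $W$ with probability at least $1-P_e$.

If at most $(1-\delta)T+T^{2/3}$ outcomes are erased, Eve lists $g(y,F)$ for all $y$ consistent with her view. Otherwise her list is empty. The list contains $W$ with probability $1-o(1)$. If her view is instead drawn from $P_\emptyset$, independently of $W$, this probability is at most
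$$2^{(1-\delta)T+T^{2/3}-H}=o(1).$$
Thus $\varepsilon\to1$ along the subsequence, a contradiction. ∎

*Remark 3.* Taking $D=1$ shows that no reliable scheme has zero leakage, whatever the number of rounds. Also, the obstruction does not depend on the empty set. For $k=\lfloor K/2\rfloor$ we still have $\log M=\Omega(H)$. So part (b) holds, with a smaller constant, even under the promise $|w|\in\{\lfloor K/2\rfloor,K\}$.

## VI. Smaller Leakage and a Proof for Theorem 2

To match Lemma 4, we use a design with few positive outcomes and only rarely test a pilot. Fix $\gamma\in(0,1/2)$.

### A. Construction and Reliability

Set
$$\Lambda=\log\frac TH,\quad \Delta=\Big\lceil\frac{(1+\gamma)\log N}\Lambda\Big\rceil,\quad D=K\Delta,\quad q=\Big\lfloor\frac T{\Delta\log^5T}\Big\rfloor,\quad n=q\Delta.$$
Since $\Lambda=\Theta(\log H)=O(\log N)$, we have $D=O(H/\Lambda)$. If $K=N^{o(1)}$, then $\Lambda=o(\log N)$ and $D\sim(1+\gamma)H/\Lambda$.

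The main pools form $\Delta$ groups of $q$ pools. Each item independently joins one uniform pool in each group. The outcome vector therefore has weight $A\le D$, for every matrix and every $w$.

Bob uses the Definitely Non-Defective decoder [14], [2], which outputs the items that lie in no negative main pool. Since $\log(q/K)\ge(1-o(1))\Lambda$, its error probability is at most $N(K/q)^\Delta\to0$.

Following Newman [15], draw $\lceil H^2\rceil$ independent matrices. For a given $w$, the fraction of them that fail exceeds its mean by $H^{-1/4}$ with probability at most $\exp(-2H^{3/2})$. A union bound over $\mathcal W$ gives a public list from which Alice may choose uniformly, with $P_e\to0$.

Next, set
$$B=\Big\lfloor\frac{(1-\gamma)T}r\Big\rfloor,\quad R=\Big\lfloor\frac{B-n}2\Big\rfloor,\quad L=\lfloor(1-\gamma)R\rfloor,\quad a=\frac{\log^2T}T.$$
Then $\beta=2an\to0$ and $na^2=o(1/T)$.

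Alice applies Lemma 2 once, to the whole outcome vector of the main pools. She obtains its $J$ pilots by masked testing in rounds $1,\dots,r-1$. (If $r=1$, all pilots are skipped.) The last round has the $n$ main pools and $2R$ controls. Of these controls $R+S$ are positive, clipped to $[0,2R]$. Every round is shuffled.

The matrix and the positions of all pilots and main pools are chosen before any test. They have a description of a fixed length $O(n\log T)$. Alice encrypts it with a one-time pad and writes it on separate controls in the first round. Bob encrypts the pilot outcomes, padded to $n$ bits per round, in the same way. Lemma 3 supplies all the pads.

This overhead is $O(n\log T)=o(T)$ tests, so at most $T$ tests are used in total. Bob can always locate the main pools, so the scheme is reliable.

### B. Information Leakage at the Eavesdropper

The key fails to be secret with probability $e^{-\Omega(n^{1/3})}$. By part 4 of Lemma 2, clipping has probability at most $4e^{-a(R-L)}=e^{-\Omega(\log^2T)}$. Both are $o(T^{-r})$. Up to these errors, Eve's view is a fixed channel applied to
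$$U=(\text{weights of rounds }1,\dots,r-1;\ S+A).$$
By convexity it suffices to compare the laws of $U$ for a fixed matrix.

In the ideal run, Lemmas 1 and 2 show that $U$ has a law $Q$ that does not depend on $w$. The real run agrees with the ideal run unless a skipped pilot is positive. Each pilot is positive with probability $A/n$, independently of the $\ell_j$. Put $\Pi=(B+1)^{r-1}$.

The probability that $J\ge2$ and a skipped pilot is positive is at most
$$\sum_{j\ge2}3\beta^j\cdot\frac{jA}n\cdot\frac{j^{r-1}}\Pi=O\Big(\frac{Dna^2}\Pi\Big)=o\Big(\frac D{T\Pi}\Big).$$

The probability that $J=1$ and the pilot is both skipped and positive is exactly $Af(0)/\Pi$. On this event all $\ell_j$ are zero. In the real run, the earlier weights all equal $B$ and $S$ has law $(\nabla f)^-/f(0)$. In the ideal run, they all equal 0 and $S$ has law $(\nabla f)^+/f(0)$.

Let $\sigma_A$ be the real conditional law of $U$ on this event minus the ideal one. The real law of $U$ is then
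$$Q+\frac{Af(0)}\Pi\,\sigma_A+e_w,\qquad\|e_w\|=o\Big(\frac D{T\Pi}\Big).$$
We have $\|\sigma_A\|\le1$. Changing $A$ only translates the last coordinate of $\sigma_A$, so
$$f(0)\,\|\sigma_A-\sigma_{A'}\|\le\tfrac12|A-A'|\sum_s|\nabla^2f(s)|\le24na^2=o(1/T).$$

For two defective sets with weights $A,A'\in[0,D]$, the laws of $U$ are therefore at distance at most
$$\frac{|A-A'|\,f(0)}\Pi+o\Big(\frac D{T\Pi}\Big)\le(1+o(1))\frac D{2L\Pi}=\frac{1+o(1)}{(1-\gamma)^{r+1}}\,D\Big(\frac rT\Big)^r.$$
This is $O(\Phi_r(T))$. If $K=N^{o(1)}$, letting $\gamma\to0$ sufficiently slowly gives $(1+o(1))\Phi_r(T)$. This proves Theorem 2. ∎

## VII. Conclusions

When the number of defectives is secret, non-adaptive SGT has zero strong secrecy capacity. For $K\le N^{\theta_0}$, contamination and one public message restore the capacity $1-\delta$. Each further round adds one to the exponent of the leakage, and no scheme with $O(H)$ tests does better.

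Several questions remain. Corollary 2 excludes the critical value $\alpha=r-1$. The exact constants are open in its second line for polynomially large $K$, and in its first line for $\theta>\theta_0$. The scheme of Theorem 1 uses an exponentially large table, and we make no claim about its computational efficiency. Finally, our schemes assume that Eve observes only Boolean outcomes. An assay that recognizes the contaminant would require a different model.

## Appendix: Proof of Lemma 2

Let $\psi(t)=1/(1+e^{-t})$. Then
$$f(s)=\frac{\psi(a(s+L))-\psi(a(s-L))}{2L}\le\frac1{2L}.$$
The sum over $\mathbb Z$ telescopes to 1. Similarly,
$$\sum_{s>L+t}f(s)=\frac1{2L}\sum_{s=L+t+1}^{3L+t}\psi(a(L-s))\le e^{-at}.$$
Symmetry and unimodality are clear from the definition of $f$.

For real $s$ and complex $z$ with $|z-s|\le1/a$,
$$\operatorname{Re}\cosh(az)=\cosh(a\operatorname{Re}z)\cos(a\operatorname{Im}z)\ge\frac{\cos1}e\cosh(as)\ge\frac{\cosh(as)}6.$$
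So $f$ is analytic on this disc, and $|f(z)|\le6f(s)$ there.

Let $1\le j\le1/(2a)$. By the mean value theorem for differences, $\nabla^jf(s)=f^{(j)}(u)$ for some $u\in[s,s+j]$. Cauchy's estimate on the disc of radius $1/(2a)$ about $u$ gives
$$|\nabla^jf(s)|\le6\,j!\,(2a)^jf(s).\tag{6}$$
Since $1/(2a)\ge7n$, this applies to all $j\le n$ and to $j=2$. The latter gives $\sum_s|\nabla^2f(s)|\le48a^2$.

For $1\le j\le n$, define
$$g_j^\pm=\binom nj(\nabla^jf)^\pm.$$
Because $\sum_s\nabla^jf(s)=0$, the functions $g_j^+$ and $g_j^-$ have the same total mass $p_j$. By (6), $g_j^++g_j^-\le6\beta^jf$. Hence $p_j\le3\beta^j$ and, as $\beta\le1/7$,
$$\sum_{j\ge1}(g_j^++g_j^-)\le f.\tag{7}$$
Thus $g_0=f-\sum_{j\ge1}g_j^-$ is nonnegative, with mass $p_0=1-\sum_{j\ge1}p_j$.

The procedure draws $J=j$ with probability $p_j$. If $J=0$, it draws $S$ from $g_0/p_0$. Otherwise it reads $J$ distinct uniform entries of $x$, in uniformly random order. It draws $S$ from $g_J^+/p_J$ if they are all ones, and from $g_J^-/p_J$ if not.

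Let $A=|x|$. Given $J=j$, all entries read are ones with probability $\binom Aj/\binom nj$. Therefore
$$\Pr(S=s)=g_0(s)+\sum_{j=1}^n\Big[g_j^-(s)+\frac{\binom Aj}{\binom nj}\big(g_j^+(s)-g_j^-(s)\big)\Big]=\sum_{j=0}^n\binom Aj\nabla^jf(s)=f(s+A).$$
The last step is Newton's forward difference formula, which is exact because $A\le n$. This proves part 1.

Unimodality gives $\sum_s(\nabla f(s))^+=f(0)$, so $p_1=nf(0)$. Parts 2 and 3 follow. Finally, whatever values are read,
$$\Pr(S=s)\le g_0(s)+\sum_{j\ge1}\big(g_j^+(s)+g_j^-(s)\big)\le2f(s)$$
by (7). This proves part 4. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] A. Cohen, A. Cohen and O. Gurewitz, "Secure group testing," arXiv:1607.04849.

[3] A. Cohen, A. Cohen, S. Jaggi and O. Gurewitz, "Secure adaptive group testing," arXiv:1801.04735.

[4] M. Gonen, M. Langberg and A. Sprintson, "On subset retrieval and group testing problems with differential privacy constraints," arXiv:2501.13278.

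[5] C. Tezcan and S. Vaudenay, "On hiding a plaintext length by preencryption," *ACNS*, 2011.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," *COLT*, 2020; arXiv:1911.02287.

[7] W. H. Bay, E. Price and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Information and Inference*, 2022; arXiv:2006.01325.

[8] M. Bellare, S. Tessaro and A. Vardy, "Semantic security for the wiretap channel," *CRYPTO*, 2012.

[9] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, 1994.

[10] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[11] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, 1984.

[12] Z. Goldfeld, P. Cuff and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," *IEEE Trans. Inf. Theory*, 2016.

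[13] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, 2004.

[14] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[15] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, 1991.
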